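# Prescribed Limiting Normal Cones and Subdifferentials of Distance Functions in Infinite-Dimensional Banach Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**
In every infinite-dimensional Banach space we determine which sets occur as the Mordukhovich limiting subdifferential of the distance function to a closed set at a point of that set. If the dual ball is weak\* angelic, in particular if the space is separable or reflexive, they are exactly the weak\* compact subsets of the dual unit ball that are star-shaped about the origin. The limiting normal cones are then exactly the weak\* σ-compact cones. Every set that occurs at one point also occurs on a dense $G_\delta$ part of the boundary of some closed set. Finally, every infinite-dimensional Banach space contains a closed set for which the intersection formula for the infimal convolution of its indicator fails at all boundary points, even up to a constant factor. This happens for every lower semicontinuous kernel that has a sharp global minimum and is Lipschitz near it.

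**Keywords** Distance function · Infimal convolution · Mordukhovich subdifferential · Limiting normal cone · Josefson–Nissenzweig theorem

**Mathematics Subject Classification** 49J52 · 46B20 · 46N10

## 1 Introduction

The distance function $d_C$ of a closed subset $C$ of a Banach space $X$ is the infimal convolution of the indicator $\psi_C$ with the norm. It turns a constraint into a Lipschitz penalty, and its subdifferential carries information on both the direction and the size of multipliers. It is therefore useful to know how closely this subdifferential is tied to the normal cone.

Ivanov and Thibault [9] developed a subdifferential calculus for well-posed infimal convolutions in arbitrary Banach spaces. For $x\in C$, with $B^*$ the dual unit ball, their Corollary 4.7 and Theorem 4.9 give

$$\partial^L d_C(x)\subset N^L_C(x)\cap B^*,\qquad N_C^L(x)=\bigcup_{s\ge0}s\,\partial^L d_C(x). \tag{1.1}$$

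The second relation goes back to Thibault [14]. The inclusion is an equality if $X$ is finite-dimensional or $\psi_C$ is lower regular at $x$ ([9, Theorem 4.8]; see also Nam and Cuong [12]). An example in $\ell_2$ from [8] shows that it can be strict. This leaves room for improvement: equality might persist in other infinite-dimensional spaces, after renorming, at some boundary points of each set, or up to a constant factor. We rule out each of these possibilities and find all the sets that can occur in (1.1).

Several earlier works concern the shape of limiting constructions. Fitzpatrick found a nonclosed limiting normal cone in $\ell_2$ (see [11, Example 1.7]), and Borwein and Fitzpatrick [1] compared sequential and topological limits of subgradients. Henrion [6, 7] realized compact sets in finite dimensions as approximate subdifferentials up to homeomorphism, and weakly compact sets in separable Hilbert space as limits of such subdifferentials. For Lipschitz functions with large or prescribed subdifferentials see also [2, 3]. We know of no earlier exact description of the limiting normal cones, or of the sets $\partial^Ld_C(x)$, in an infinite-dimensional space.

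Our main result describes the sets $\partial^L d_C(x)$, $x\in C$, in every infinite-dimensional Banach space, and realizes each of them at a generic boundary point (Theorem 4.1). They are precisely the weak\* compact star-shaped subsets of $B^*$ if and only if $B^*$ is weak\* angelic (Theorem 4.3). In that case the limiting normal cones are precisely the weak\* σ-compact cones (Corollary 4.4). A finite-dimensional section of $\partial^L d_C(x)$ lying in the open unit ball can be prescribed at all boundary points at once (Theorem 5.1). This yields a single set for which the equality of [9, Theorem 4.8] fails at every boundary point and for every equivalent norm (Corollary 5.2).

As in Fitzpatrick's example, we exploit the loss of norm under weak\* limits. The sets are built by repeatedly attaching small convex caps (Proposition 3.3), which requires neither separability nor smoothness of the space.

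## 2 Approximate Normals

Throughout, $X\ne\{0\}$ is a real Banach space and $\kappa$ is the least cardinality of a dense subset of $X$. Open and closed balls of radius $r>0$ are denoted by $B(x,r)$ and $B[x,r]$, weak\* closure by $\operatorname{cl}^*$, and $[0,+\infty[$ by $\mathbb R_+$. A nonempty set $K\subset X^*$ is *star-shaped* if $[0,1]K\subset K$, and is a *cone* if $\mathbb R_+K\subset K$. For sets $S_n\subset X^*$, we write $\operatorname{Ls}S_n$ for the set of weak\* limits of sequences $x_k^*\in S_{n_k}$ with $n_k\to\infty$.

We use the subdifferentials of [9]. If $f(x)$ is finite, then $x^*\in\partial^{F,\varepsilon}f(x)$ means that

$$\liminf_{u\to x}\frac{f(u)-f(x)-\langle x^*,u-x\rangle}{\|u-x\|}\ge-\varepsilon .$$

The *limiting subdifferential* $\partial^Lf(x)$ consists of the weak\* limits of sequences $x_k^*\in\partial^{F,\varepsilon_k}f(x_k)$ with $\varepsilon_k\to0$, $x_k\to x$ and $f(x_k)\to f(x)$. For $x\in C$ put

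$$N_C^\varepsilon(x):=\partial^{F,\varepsilon}\psi_C(x),\qquad N^L_C(x):=\partial^L\psi_C(x).$$

The infimal convolution is $(f\,\square\,g)(u)=\inf_x\big(f(x)+g(u-x)\big)$. A *sharp kernel* is a lower semicontinuous function $g:X\to\mathbb R\cup\{+\infty\}$ such that, for some $\beta>0$,

$$g(0)=0,\qquad g(z)\ge\beta\|z\|\quad\forall z\in X. \tag{2.1}$$

Up to translations, these are the kernels of [9, Theorem 4.9].

We shall use [9, Corollary 4.3], which reads as follows. Let $f,g$ be lower semicontinuous, $u^*\in\partial^{F,\varepsilon}(f\,\square\,g)(u)$ and $\delta>0$. Whenever $f(x)+g(u-x)$ is sufficiently close to $(f\,\square\,g)(u)$, there are $\hat x\in B(x,\delta)$ and $\hat z\in B(u-x,\delta)$ with

$$u^*\in\partial^{F,\varepsilon+\delta}f(\hat x)\cap\partial^{F,\varepsilon+\delta}g(\hat z). \tag{2.2}$$

The three lemmas of this section use standard arguments; compare [11, Section 1.3.3] and [14].

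**Lemma 2.1** *Let $C\subset X$ be closed and $x_0\in C$.*

*(a) The set $\partial^Ld_C(x_0)$ consists of the weak\* limits of sequences $x_k^*\in N_C^{\varepsilon_k}(x_k)\cap B^*$ with $x_k\in C$, $x_k\to x_0$ and $0<\varepsilon_k\to0$.*

*(b) If a sharp kernel $g$ is $L$-Lipschitz near $0$, then $\partial^L(\psi_C\,\square\,g)(x_0)\subset L\,\partial^Ld_C(x_0)$.*

*Proof* Let $R$ be the set of limits in (a). Suppose that $x^*\in N_C^\varepsilon(x)\cap B^*$. For $u\ne x$ choose $c\in C$ with $\|u-c\|\le\min\{\|u-x\|,\,d_C(u)+\|u-x\|^2\}$. Then $\|c-x\|\le2\|u-x\|$, and as $u\to x$,

$$\langle x^*,u-x\rangle\le\|u-c\|+\langle x^*,c-x\rangle\le d_C(u)+2\varepsilon\|u-x\|+o(\|u-x\|).$$

Thus $x^*\in\partial^{F,2\varepsilon}d_C(x)$, and so $R\subset\partial^Ld_C(x_0)$.

Now let $\varphi=\psi_C\,\square\,g$ and $u^*\in\partial^L\varphi(x_0)$. Take $u_k^*\in\partial^{F,\varepsilon_k}\varphi(u_k)$ as in the definition of $\partial^L$. Since $\varphi(u_k)\to\varphi(x_0)=0$, condition (2.1) forces $c_k\to x_0$ whenever $c_k\in C$ and $g(u_k-c_k)-\varphi(u_k)\to0$. Hence (2.2) gives $x_k\to x_0$ in $C$, $z_k\to0$ and $0<\varepsilon_k'\to0$ with

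$$u_k^*\in N_C^{\varepsilon'_k}(x_k)\cap\partial^{F,\varepsilon_k'}g(z_k).$$

For large $k$ we have $\|u_k^*\|\le L+\varepsilon_k'$. Dividing by $L+\varepsilon_k'$ shows that $u^*\in LR$. The choice $g=\|\cdot\|$ completes (a), and (b) follows. □

**Lemma 2.2** *Let $C\subset X$ be closed and $\varepsilon>0$.*

*(a) If $y\in C$, $\delta>0$ and $\langle x^*,u-y\rangle\le\varepsilon\delta$ for all $u\in C\cap B(y,\delta)$, then $x^*\in N_C^{2\varepsilon}(x)$ for some $x\in C\cap B(y,\delta)$.*

*(b) If $x^*\in N_C^\varepsilon(x)$, then for each sufficiently small $\delta>0$ and all $y$ sufficiently close to $x$,*
$$\langle x^*,u-y\rangle\le2\varepsilon\delta\qquad\forall u\in C\cap B(y,\delta).$$

*Proof* (a). Apply the Ekeland principle [4] to $-x^*$ on $C\cap B[y,3\delta/4]$. It gives a point $x$ of this set with $\|x-y\|\le\delta/2$ such that $\langle x^*,u-x\rangle\le2\varepsilon\|u-x\|$ for all $u$ in the set.

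(b). For small $\delta$ we have $\langle x^*,u-x\rangle\le\frac32\varepsilon\|u-x\|$ on $C\cap B(x,2\delta)$. If $\|y-x\|<\delta$ and $u\in C\cap B(y,\delta)$, it follows that
$$\langle x^*,u-y\rangle\le\tfrac32\varepsilon\delta+\big(\tfrac32\varepsilon+\|x^*\|\big)\|x-y\|.\qquad\square$$

For a nonempty weak\* compact convex set $W\subset X^*$ and $0\le\eta<\operatorname{dist}(0,W)$, define the closed convex cone

$$T(W,\eta):=\Big\{h\in X:\ \max_{y^*\in W}\langle y^*,h\rangle+\eta\|h\|\le0\Big\}.$$

The weak\* compact convex set $W+\eta B^*$ is strictly separated from $0$ by a vector of $X$. Consequently $T(W,\eta)$ has nonempty interior, and $\mathbb R_+(W+\eta B^*)$ is weak\* closed.

We call a cone $T\subset X$ *inner* for $C$ at $x\in C$ if $(x+T)\cap B(x,\rho)\subset C$ for some $\rho>0$. An inner cone remains inner when $C$ is enlarged.

**Lemma 2.3** *If $T(W,\eta)$ is inner for $C$ at $x$, then*
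$$N_C^\varepsilon(x)\subset\mathbb R_+(W+\eta B^*)+\varepsilon B^* .$$

*Proof* The right-hand side is convex and weak\* closed. If $x^*$ lies outside it, there is $h\in X$ whose supremum over this set is less than $\langle x^*,h\rangle$. Finiteness of the supremum gives $h\in T(W,\eta)$, and then $\langle x^*,h\rangle>\varepsilon\|h\|$. Since $x+th\in C$ for small $t>0$, we get $x^*\notin N_C^\varepsilon(x)$. □

## 3 Sets with Prescribed Normals

In this section $X$ is infinite-dimensional. We fix $\eta_0\in\,]0,1/20]$, functionals $z_n^*$ of norm one, and families $\mathcal W_n$ ($n\ge1$) with the following properties:

- **(H1)** $\mathcal W_n$ consists of at most $\kappa$ weak\* compact convex sets, one of which is the segment $[z_n^*,z_{n+1}^*]$.
- **(H2)** Every $W\in\mathcal W_n$ contains $z_n^*$ and satisfies $\operatorname{dist}(0,W)\ge1/4$.

A *cone of rank $n$* is a cone $T(W,\eta)$ with $W\in\mathcal W_n$ and $0\le\eta<\eta_0/n$. Put

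$$\Gamma_n:=B^*\cap\bigcup_{W\in\mathcal W_n}\mathbb R_+W,\qquad \Lambda_n:=\bigcup_{W\in\mathcal W_n}\mathbb R_+\Big(W+\frac{\eta_0}{n}B^*\Big),$$

and write $H(z^*):=\{h\in X:\langle z^*,h\rangle\le0\}$.

A family of sets $(U_i)$ is *separated* if the distances between distinct members have a positive lower bound. We shall glue along such families. If $A$ and $A_i\supset A$ are closed and $A_i\setminus A\subset U_i$, then $\bigcup_iA_i$ is closed and coincides with $A_i$ in $U_i$.

The first lemma attaches a cap with a pointed or a flat top.

**Lemma 3.1** *Let $A$ be closed, let a cone $T(W,\eta)$ of rank $n$ be inner for $A$ at $x\in\operatorname{bd}A$, and let $U$ be an open neighborhood of $x$. Let $\eta<\eta'<\eta_0/n$ and $T'=T(W,\eta')$. Let $H$ be either $T'$ or a half-space $H(z^*)$ with $z^*\in W$. Then there are a closed set $A'\supset A$ and a point $y\in U\setminus A$ such that:*

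*(a) $A'\setminus A\subset U$, and $T'$ is inner for $A'$ at every point of $A'\setminus A$;*

*(b) $A'$ coincides with $y+H$ near $y$.*

*Proof* The function $q(h)=\max_{y^*\in W}\langle y^*,h\rangle+\eta\|h\|$ is Lipschitz, say with constant $L$. Choose $\rho>0$ with $B[x,\rho]\subset U$ and $(x+T(W,\eta))\cap B[x,\rho]\subset A$. Since $x\in\operatorname{bd}A$, there is $p\notin A$ with

$$\|p-x\|<\rho/2,\qquad L\|p-x\|\le(\eta'-\eta)\rho/2 .$$

If $u\in p+T'$ and $\|u-x\|=\rho$, then

$$q(u-x)\le q(u-p)+L\|p-x\|\le-(\eta'-\eta)\|u-p\|+L\|p-x\|\le0,$$

so $u\in A$.

Let $Q\subset p+T'$ be any closed set with $Q+T'\subset Q$, and put $A'=A\cup(Q\cap B[x,\rho])$. By the preceding estimate, $A'\setminus A$ lies in the open ball $B(x,\rho)$. This gives (a).

If $H=T'$, take $Q=p+T'$ and $y=p$. If $H=H(z^*)$, choose $y\in p+\operatorname{int}T'$ so close to $p$ that $y\in B(x,\rho)\setminus A$, and take $Q=(p+T')\cap(y+H)$. Here $Q+T'\subset Q$ because $T'\subset H$. In both cases (b) holds. □

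A finite stack of caps leads from any rank to any higher one.

**Lemma 3.2** *Let a closed set $A$ have an inner cone of rank $j\le k$ at $x\in\operatorname{bd}A$, and let $U$ be an open neighborhood of $x$. Then there are a closed set $A'\supset A$ with $A'\setminus A\subset U$, a closed ball $F\subset U$, and a separated family of balls $B[y_W,\delta_W]\subset\operatorname{int}F$, $W\in\mathcal W_k$, such that:*

*(a) $A'$ has an inner cone of rank in $[j,k]$ at each point of $A'\setminus A$, and one of rank $k$ at each point of $A'\cap F$;*

*(b) $y_W\in A'$ and $A'\cap B[y_W,\delta_W]\subset y_W+T(W,0)$ for all $W\in\mathcal W_k$.*

*Proof* By (H2) and Lemma 3.1 we can enlarge $A$ inside $U$ so that, near some point of $U$, it is the translate of $H(z_j^*)$ with that point on its boundary.

Suppose that the current set coincides with $y+H(z_n^*)$ near $y\in U$, where $j\le n<k$. Then $T([z_n^*,z_{n+1}^*],0)$ is inner at $y$. Lemma 3.1 with $z^*=z_{n+1}^*$ produces a point of the same kind for $n+1$. After finitely many steps we obtain a closed set $A''$ that coincides with $y+H(z_k^*)$ in some ball $B(y,3r)\subset U$. Every added point has an inner cone of rank in $[j,k]$. Put $F=B[y,2r]$. Each cone $T(W,0)$, $W\in\mathcal W_k$, is inner at every point of $A''\cap F$.

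By the Riesz lemma, a maximal subset of the unit sphere of $\ker z_k^*$ with mutual distances at least $1/2$ spans a dense subspace of $\ker z_k^*$. It therefore has at least $\kappa$ elements. So we can choose points $x_W\in y+\ker z_k^*$, $W\in\mathcal W_k$, with $\|x_W-y\|=r$ and mutual distances at least $r/2$.

Apply Lemma 3.1 to $A''$ at each $x_W$, with the cone $T(W,0)$, the neighborhood $B(x_W,r/8)$ and $H=T'$. Denote the resulting points by $y_W$, and let $A'$ be the union of the resulting sets. Since $T'\subset T(W,0)$, sufficiently small balls $B[y_W,\delta_W]\subset B(x_W,r/8)$ have the required properties. □

**Proposition 3.3** *There are a closed set $C\subset X$ with nonempty boundary and a dense $G_\delta$ subset $G$ of $\operatorname{bd}C$ such that*

$$\operatorname{Ls}\Gamma_n\subset\partial^Ld_C(x_0)\subset(\operatorname{Ls}\Gamma_n)\cup\bigcup_{m\ge1}\operatorname{cl}^*\Lambda_m\qquad\forall x_0\in\operatorname{bd}C, \tag{3.1}$$

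$$\partial^Ld_C(x_0)=\operatorname{Ls}\Gamma_n\qquad\forall x_0\in G. \tag{3.2}$$

*Proof* **Step 1: construction.** We construct disjoint closed sets $C_k,Z_k$ and upper semicontinuous functions $\ell_k:X\to\{1,\dots,k\}$, all nondecreasing in $k$, such that $\emptyset\ne C_k\ne X$ and

$$C_k\text{ has an inner cone of rank in }[\ell_k(u),k]\text{ at each }u\in C_k. \tag{3.3}$$

The sets $Z_k$ will protect the normals already created, and the functions $\ell_k$ will restrict the normals created later.

Start with $C_1=H(z_1^*)$, $Z_1=\emptyset$ and $\ell_1\equiv1$. For $k\ge2$, let $M_k$ be a maximal subset of $\operatorname{bd}C_{k-1}$ with mutual distances at least $1/k$. For each $x\in M_k$ choose an open ball $U_x$ centered at $x$, of radius at most $1/(3k)$, such that

$$U_x\cap Z_{k-1}=\emptyset,\qquad \ell_{k-1}\le\ell_{k-1}(x)\ \text{ on }U_x .$$

These balls form a separated family. Apply Lemma 3.2 to $C_{k-1}$, $x$ and $U_x$, with the cone given by (3.3). Denote the resulting set and ball by $A_x$ and $F_x$, and call the balls $B[y_W,\delta_W]$ the *marked balls* in $F_x$.

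Put $C_k=\bigcup_{x\in M_k}A_x$. Let $\ell_k=k$ on the closed set $\bigcup_{x\in M_k}F_x$, and $\ell_k=\ell_{k-1}$ elsewhere. Obtain $Z_k$ by adding to $Z_{k-1}$, for every marked ball of this stage, the set

$$\big\{u\in B[y_W,\delta_W]:\ \operatorname{dist}\big(u-y_W,T(W,0)\big)\ge\delta_W/k\big\}.$$

The sets $C_k$ and $Z_k$ are closed because the families involved are separated. They are disjoint by the choice of $U_x$ and Lemma 3.2(b), which also shows that $C_k\ne X$.

Property (3.3) holds in each $F_x$ by Lemma 3.2(a). Outside these balls, old points keep their cones. A new point $u\in U_x$ has a cone whose rank is at most $k$ and at least $\ell_{k-1}(x)\ge\ell_{k-1}(u)$. The induction is complete, and we let $C$ be the closure of $\bigcup_kC_k$.

**Step 2: the boundary.** No $C_i$ meets any $Z_k$. Hence every marked ball of stage $k$ satisfies

$$\operatorname{dist}\big(u-y_W,T(W,0)\big)\le\delta_W/k\qquad\forall u\in C\cap B(y_W,\delta_W). \tag{3.4}$$

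Since $T(W,0)\subset H(z_k^*)$ and $k\ge2$, the ball $B(y_W,\delta_W)$ is not contained in $C$. Its center belongs to $C$, so the ball meets $\operatorname{bd}C$. In particular, each $\operatorname{int}F_x$ meets $\operatorname{bd}C$.

Let $x_0\in\operatorname{bd}C$. Every ball centered at $x_0$ contains a point outside $C$ and, for all large $k$, a point of $C_{k-1}$. It then meets $\operatorname{bd}C_{k-1}$. By maximality of $M_k$,

$$\operatorname{dist}(x_0,M_k)\to0. \tag{3.5}$$

Define $O_1=X$ and, for $n\ge2$,

$$O_n=\bigcup_{k\ge n}\ \bigcup_{x\in M_k}\operatorname{int}F_x .$$

By (3.5), each $O_n\cap\operatorname{bd}C$ is dense and relatively open in $\operatorname{bd}C$. By the Baire theorem, $G:=\operatorname{bd}C\cap\bigcap_nO_n$ is a dense $G_\delta$ subset of $\operatorname{bd}C$.

**Step 3: the lower estimate.** Let $k\ge2$, $x\in M_k$ and $x^*\in\Gamma_k$. Then $x^*\in B^*\cap\mathbb R_+W$ for some $W\in\mathcal W_k$, so $x^*$ is nonpositive on $T(W,0)$. For the corresponding marked ball in $F_x$, (3.4) gives

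$$\langle x^*,u-y_W\rangle\le\delta_W/k\qquad\forall u\in C\cap B(y_W,\delta_W).$$

By Lemma 2.2(a), $x^*\in N_C^{2/k}(u)$ for some $u\in C\cap U_x$. Together with (3.5) and Lemma 2.1(a), this proves the first inclusion in (3.1).

**Step 4: the upper estimate.** We claim that

$$N_C^\varepsilon(u)\subset\bigcup_{m\ge n}(\Lambda_m+4\varepsilon B^*)\qquad\forall u\in C\cap O_n,\quad\forall\varepsilon>0. \tag{3.6}$$

Indeed, there is a neighborhood $V$ of $u$ on which $\ell_i\ge n$ for all large $i$. Let $x^*\in N_C^\varepsilon(u)$. Lemma 2.2(b) provides an arbitrarily large $i$, a point $y\in C_i$ and a ball $B(y,\delta)\subset V$ such that $\langle x^*,\cdot-y\rangle\le2\varepsilon\delta$ on $C_i\cap B(y,\delta)$. By Lemma 2.2(a), $x^*\in N_{C_i}^{4\varepsilon}(u')$ for some $u'\in C_i\cap V$. Now (3.3) and Lemma 2.3 give (3.6).

Next suppose that $x^*\in B^*\cap(\Lambda_m+4\varepsilon B^*)$. There are $\lambda\ge0$, $W\in\mathcal W_m$ and $y^*\in W$ with
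$$\|x^*-\lambda y^*\|\le\lambda\eta_0/m+4\varepsilon.$$
Since $\|y^*\|\ge1/4$ and $\eta_0\le1/20$, we get $\lambda\le5(1+4\varepsilon)$, and hence $\|x^*-\lambda y^*\|\le1/m+5\varepsilon$. Scaling $\lambda y^*$ back into $B^*$ if necessary, we obtain

$$\operatorname{dist}(x^*,\Gamma_m)\le2/m+10\varepsilon . \tag{3.7}$$

Finally, let $x^*\in\partial^Ld_C(x_0)$, and take $x_i^*\in N_C^{\varepsilon_i}(u_i)\cap B^*$ as in Lemma 2.1(a). By (3.6), $x_i^*\in\Lambda_{m_i}+4\varepsilon_iB^*$ for some indices $m_i$. If $(m_i)$ is unbounded, then $x^*\in\operatorname{Ls}\Gamma_n$ by (3.7). Otherwise $(m_i)$ has a constant subsequence, and $x^*\in\operatorname{cl}^*\Lambda_m$ for some $m$. This proves (3.1).

If $x_0\in G$, then each $O_n$ contains all but finitely many $u_i$. In this case (3.6) allows us to choose $m_i\to\infty$, which proves (3.2). □

## 4 Subdifferentials of the Distance Function

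Call a set $K\subset X^*$ *admissible* if $K=\operatorname{Ls}S_n$, where each $S_n$ is the union of a nonempty family $\mathcal D_n$ of at most $\kappa$ weak\* compact convex sets $D$ with $0\in D\subset B^*$. Every admissible set is a star-shaped subset of $B^*$.

**Theorem 4.1** *Let $X$ be an infinite-dimensional Banach space and $K\subset X^*$. The following are equivalent:*

*(a) $K=\partial^Ld_C(x_0)$ for some closed set $C$ and some $x_0\in C$;*

*(b) $K$ is admissible;*

*(c) there is a closed set $C$ with nonempty boundary such that*
$$\partial^Ld_C(x)=K,\qquad N_C^L(x)=\mathbb R_+K$$
*for all $x$ in a dense $G_\delta$ subset of $\operatorname{bd}C$.*

*Proof* Clearly (c) implies (a).

(a)⇒(b). Let $C'$ be a dense subset of $C$ of cardinality at most $\kappa$. Let $\mathcal D_n$ consist of the sets

$$\{x^*\in B^*:\ \langle x^*,u-y\rangle\le\delta/n\quad\forall u\in C\cap B(y,\delta)\},$$

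where $y\in C'\cap B(x_0,1/n)$ and $\delta\in\,]0,1/n[$ is rational. These sets are weak\* compact and convex and contain $0$. Let $S_n$ be their union.

By Lemma 2.2(a), each element of $S_n$ belongs to $N_C^{2/n}(x)$ for some $x\in C\cap B(x_0,2/n)$. By Lemma 2.2(b), $S_n$ contains $N_C^{1/(2n)}(x)\cap B^*$ for every $x\in C\cap B(x_0,1/n)$. Hence Lemma 2.1(a) gives $K=\operatorname{Ls}S_n$.

(b)⇒(c). By the Josefson–Nissenzweig theorem [10, 13], there are $z_n^*\in X^*$ with $\|z_n^*\|=1$ and $z_n^*\to0$ weak\*. Changing signs successively, we may assume that $\|z_n^*+z_{n+1}^*\|\ge1$. For $t\in[0,1]$ we then have

$$\|(1-t)z_n^*+tz_{n+1}^*\|\ge\max\big\{|1-2t|,\ \tfrac12-|1-2t|\big\}\ge\tfrac14. \tag{4.1}$$

Let $V$ be a dense subset of $B[0,1]$ of cardinality $\kappa$. For $D\in\mathcal D_n$ and $v\in V$ with $\langle z_n^*,v\rangle\ge0$, define

$$\begin{aligned}P_{n,D,v}&=\{p^*\in(D+\mathbb R_+z_n^*)\cap2B^*:\ \langle p^*,v\rangle\ge1\},\\ W_{n,D,v}&=\operatorname{conv}\big(\{z_n^*\}\cup P_{n,D,v}\big).\end{aligned} \tag{4.2}$$

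Both sets are weak\* compact and convex. Let $\mathcal W_n$ consist of $[z_n^*,z_{n+1}^*]$ and of the sets $W_{n,D,v}$ with $P_{n,D,v}\ne\emptyset$. If $y^*=(1-s)z_n^*+sp^*$ with $s\in[0,1]$ and $p^*\in P_{n,D,v}$, then evaluation at $v$ and the triangle inequality give

$$\|y^*\|\ge\max\{s,\,1-3s\}\ge\tfrac14. \tag{4.3}$$

Thus (H1) and (H2) hold. By Proposition 3.3 and (1.1), it remains to prove that $\operatorname{Ls}\Gamma_n=\operatorname{Ls}S_n$.

Suppose that $\lambda y^*\in B^*$, with $\lambda\ge0$ and $y^*$ as above. Write $p^*=a^*+tz_n^*$ with $a^*\in D$ and $t\ge0$. By (4.3), $\lambda s\le1$, so $\lambda sa^*\in D$. The difference $\lambda y^*-\lambda sa^*$ is a nonnegative multiple of $z_n^*$ of norm at most $2$. Taking (4.1) into account as well, we get

$$\Gamma_n\subset S_n+[0,4]\cdot[z_n^*,z_{n+1}^*].$$

Since $z_n^*\to0$ weak\*, it follows that $\operatorname{Ls}\Gamma_n\subset\operatorname{Ls}S_n$.

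Conversely, let $a^*\in D\in\mathcal D_n$. By continuity there is $t\in[0,3]$ with $\|a^*+tz_n^*\|=1+1/n$. Choose $v\in V$ with $\langle a^*+tz_n^*,v\rangle>1$. Since $\langle a^*,v\rangle\le1$, we have $\langle z_n^*,v\rangle>0$. Therefore $a^*+tz_n^*\in P_{n,D,v}$, and

$$\frac n{n+1}(a^*+tz_n^*)\in\Gamma_n .$$

This gives $\operatorname{Ls}S_n\subset\operatorname{Ls}\Gamma_n$. □

*Example 4.1* Let $X$ be any infinite-dimensional Banach space. For $0<\theta<1$ the ball $\theta B^*$ is admissible. Thus some closed set has $N_C^L(x)=X^*$ and $\partial^Ld_C(x)=\theta B^*$ at a generic boundary point.

For any unit functionals $a_j^*$, the norm compact set $\bigcup_j[0,a_j^*/j]$ is also admissible. Hence every countable union of rays from the origin is a limiting normal cone. One example is the union of the lines of rational slope in a plane of $X^*$. In particular, the nonclosedness found by Fitzpatrick in $\ell_2$ occurs in every infinite-dimensional Banach space.

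*Remark 4.1* In general, the dense $G_\delta$ set in (c) cannot be the whole boundary. In an Asplund space, nonzero Fréchet normals exist at a dense set of boundary points [11, Corollary 2.21]. At those points $\partial^Ld_C$ meets the unit sphere.

A weak\* compact set is *angelic* if every point in the weak\* closure of any subset $A$ of it is the weak\* limit of a sequence in $A$. The ball $B^*$ is angelic when $X$ is weakly compactly generated, in particular when $X$ is separable or reflexive (see [5]).

The next lemma is a form of the known fact that compact Fréchet–Urysohn spaces are strongly Fréchet; compare [1] for weakly compactly generated spaces.

**Lemma 4.2** *Let $Y\ne\{0\}$ be a weak\* closed subspace of $X^*$ such that $Y\cap B^*$ is angelic. For every decreasing sequence of bounded sets $S_n\subset Y$,*
$$\operatorname{Ls}S_n=\bigcap_n\operatorname{cl}^*S_n .$$

*Proof* The inclusion $\subset$ is clear. Let $x^*$ belong to the right-hand side, and choose $e^*\in Y$ and $e\in X$ with $\langle e^*,e\rangle=1$. Put

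$$S_n'=\{a^*\in S_n:\ |\langle a^*-x^*,e\rangle|<1/(2n)\}.$$

The weak\* closure of the bounded set $\bigcup_n(S_n'+e^*/n)$ contains every $x^*+e^*/n$, and hence contains $x^*$. So there are $a_k^*\in S'_{n_k}$ with $a_k^*+e^*/n_k\to x^*$ weak\*. Since $\langle a_k^*+e^*/n_k-x^*,e\rangle>1/(2n_k)$, we have $n_k\to\infty$. Consequently $a_k^*\to x^*$ weak\*. □

**Theorem 4.3** *For a Banach space $X\ne\{0\}$ the following are equivalent:*

*(a) the sets $\partial^Ld_C(x)$, with $C$ closed and $x\in C$, are exactly the weak\* compact star-shaped subsets of $B^*$;*

*(b) $X$ is infinite-dimensional and $B^*$ is weak\* angelic.*

*Proof* The weak\* topology of $B^*$ has a base of cardinality at most $\kappa$. Thus every subset of $B^*$ has a weak\* dense subset of cardinality at most $\kappa$.

(b)⇒(a). An admissible set $\operatorname{Ls}S_n$ is weak\* compact, by Lemma 4.2 applied to the sets $\bigcup_{m\ge n}S_m$. Conversely, let $K\subset B^*$ be weak\* compact and star-shaped. Take a weak\* dense set $A\subset K$ of cardinality at most $\kappa$. The constant sequence $S_n=\bigcup_{a^*\in A}[0,a^*]$ satisfies $\operatorname{Ls}S_n=K$, so $K$ is admissible. Now apply Theorem 4.1.

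(a)⇒(b). In finite dimensions the inclusion in (1.1) is an equality, so $\frac12B^*$ does not occur. Hence $X$ is infinite-dimensional. Choose $e\in X$ and $e^*\in X^*$ with $\langle e^*,e\rangle=1$, and put $Y=\{x^*:\langle x^*,e\rangle=0\}$.

We first show that $Y\cap B^*$ is angelic. Let $A\subset Y\cap B^*$ and $a^*\in\operatorname{cl}^*A$. We may assume that $A$ has cardinality at most $\kappa$. Put $c=1/(1+\|e^*\|)$. The set of weak\* limits of sequences in $[0,c](e^*+A)$ is admissible. By Theorem 4.1 and (a), it is weak\* closed. Hence there are $t_k\in[0,c]$ and $a_k^*\in A$ such that, in the weak\* topology,

$$t_k(e^*+a_k^*)\to c(e^*+a^*).$$

Evaluation at $e$ gives $t_k\to c$, and so $a_k^*\to a^*$ weak\*.

Now let $A\subset B^*$ be arbitrary and $a^*\in\operatorname{cl}^*A$. Define

$$\pi x^*=x^*-\langle x^*,e\rangle e^*,\qquad A_n=\{x^*\in A:\ |\langle x^*-a^*,e\rangle|<1/n\}.$$

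Then $\pi a^*\in\operatorname{cl}^*\pi(A_n)$ for every $n$. Lemma 4.2 gives $a_k^*\in A_{n_k}$ with $n_k\to\infty$ and $\pi a_k^*\to\pi a^*$ weak\*. It follows that $a_k^*\to a^*$ weak\*. □

**Corollary 4.4** *Let $X$ be infinite-dimensional with weak\* angelic dual ball. A set $N\subset X^*$ is the limiting normal cone of a closed set at one of its points if and only if $N$ is a cone and a countable union of weak\* compact sets.*

*Proof* Necessity follows from Theorem 4.3 and (1.1). Conversely, let the cone $N$ be the union of nonempty weak\* compact sets $K_j$. Each $K_j$ is bounded, so there is $c_j>0$ with $c_jK_j\subset j^{-1}B^*$. The set $K=\bigcup_j[0,c_j]K_j$ is star-shaped. It is weak\* compact, because each weak\* neighborhood of $0$ contains all but finitely many of its pieces. Since $\mathbb R_+K=N$, Theorem 4.3 and (1.1) complete the proof. □

In these spaces, therefore, a pair $(K,N)$ equals $(\partial^Ld_C(x),N_C^L(x))$ for some closed $C$ and $x\in C$ exactly when $K\subset B^*$ is weak\* compact and star-shaped and $N=\mathbb R_+K$. For the norm kernel, no further general restriction on this pair can be added to [9, Theorem 4.9].

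*Example 4.2* Without angelicity, a weak\* compact star-shaped set may fail to occur. An admissible set is a union of at most $\kappa^{\aleph_0}$ convex sets, because the limits obtained from a fixed sequence $D_k\in\mathcal D_{n_k}$ form a convex set. For $X=\ell_\infty=C(\beta\mathbb N)$ this cardinal is the continuum $\mathfrak c$.

Let $K$ be the union of the segments from $0$ to the $2^{\mathfrak c}$ Dirac measures on $\beta\mathbb N$. It is weak\* compact and star-shaped. A convex subset of $K$ contains at most one Dirac measure, so $K$ is not admissible.

## 5 Failure of the Intersection Formula for the Infimal Convolution

In spite of Remark 4.1, a finite-dimensional section of the subdifferential can be prescribed on the whole boundary.

**Theorem 5.1** *Let $X$ be an infinite-dimensional Banach space and $E\subset X^*$ a finite-dimensional subspace. Let $K\subset E$ be compact, star-shaped and contained in the open unit ball. Then there is a closed set $C\subset X$ with nonempty boundary such that*
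$$\partial^Ld_C(x)\cap E=K\qquad\forall x\in\operatorname{bd}C.$$

*Proof* Put $\theta=\max_{a^*\in K}\|a^*\|<1$, and choose $(z_n^*)$ as in the proof of Theorem 4.1. For all large $n$,

$$\operatorname{dist}([z_n^*,z_{n+1}^*],E)\ge1/10. \tag{5.1}$$

Otherwise (4.1) would give a weak\* null sequence $(y_k^*)$ with $\|y_k^*\|\ge1/4$, and points $e_k^*\in E$ with $\|y_k^*-e_k^*\|<1/10$. Along a subsequence, $e_k^*$ converges in norm to some $e^*$. Weak\* lower semicontinuity of the norm gives $\|e^*\|\le1/10$. Then $\limsup\|y_k^*\|\le1/5$ along that subsequence, a contradiction. Dropping finitely many terms, we assume (5.1) for all $n$.

Let every $\mathcal D_n$ consist of the segments $[0,a^*]$, with $a^*$ in a fixed countable dense subset of $K$. Form the families $\mathcal W_n$ as in (4.2), so that $\operatorname{Ls}\Gamma_n=K$. Apply Proposition 3.3 with $\eta_0=(1-\theta)/20$.

An element $a^*+tz_n^*$ of $P_{n,D,v}$, with $a^*\in D$ and $t\ge0$, has norm in $[1,2]$. Hence $1-\theta\le t\le3$. All members of $\mathcal W_n$ therefore lie in the compact convex set

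$$Q_n=(E\cap B^*)+[1-\theta,3]\cdot[z_n^*,z_{n+1}^*].$$

By (5.1), $\operatorname{dist}(Q_n,E)\ge(1-\theta)/10>\eta_0$. Thus the cone $\mathbb R_+(Q_n+\eta_0B^*)$ is weak\* closed, contains $\Lambda_n$, and meets $E$ only at $0$. The assertion follows from (3.1). □

**Corollary 5.2** *Every infinite-dimensional Banach space contains a closed set $C$ with nonempty boundary such that*

$$N_C^L(x)\cap\partial^Lg(0)\not\subset s\,\partial^L(\psi_C\,\square\,g)(x) \tag{5.2}$$

*for every $x\in\operatorname{bd}C$, every $s>0$, and every sharp kernel $g$ that is Lipschitz near $0$.*

*Proof* Identify a two-dimensional subspace $E\subset X^*$ with $\mathbb R^2$. Let $K$ be a positive multiple of

$$\{(a,b)\in[-1,1]^2:\ b\le0\ \text{ or }\ b\ge a^2\}$$

that lies in the open unit ball. This set is compact and star-shaped, and $\mathbb R_+K=E$. However, it is not a neighborhood of $0$ in $E$.

Take $C$ from Theorem 5.1 and let $x\in\operatorname{bd}C$. By (1.1) we have $E\subset N_C^L(x)$, and by (2.1) we have $\beta B^*\subset\partial^Lg(0)$. Let $L$ be a Lipschitz constant of $g$ near $0$. If (5.2) failed, Lemma 2.1(b) would give

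$$E\cap\beta B^*\subset E\cap sL\,\partial^Ld_C(x)=sLK.$$

Then $K$ would be a neighborhood of $0$ in $E$, a contradiction. □

*Remark 5.1* Let $g$ be a finite continuous convex sharp kernel, for instance any equivalent norm. By [9, Theorem 4.5(a)], the problem defining $\psi_C\,\square\,g$ is Lipschitz approximately well-posed at every point of $C$. Moreover, the pair $(\psi_C,g)$ satisfies every hypothesis of [9, Theorem 4.8(a)] except finite dimension. Corollary 5.2 shows that this theorem extends to no infinite-dimensional Banach space, even if the kernel, the boundary point and a multiplicative constant may all be chosen after the set is given.
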